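# The Price of Fast Exploration in Multi-Agent Bandits with Attractive Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret must be given up to save computation in Multi-Agent Multi-Armed Bandits (MAMABs) with $\rho$ factors. We focus on attractive instances: binary agents with pairwise supermodular rewards, whose best global action is a minimum cut. For these instances, we compute in polynomial time an exploration plan that costs $O(\rho)$ times the optimal regret constant. We prove that no polynomial-time algorithm achieves the ratio $\rho^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis, we determine the whole trade-off: the best ratio achievable in time $\exp(\rho^\beta)$ is $\rho^{1-\beta\pm o(1)}$, for every $\beta\in(0,1)$. The lower bounds extend to the regret of learners whose total computation is limited, provided they also have regret at most $T^{3/4}$ on instances solved by the local linear programming relaxation. We give such a learner that matches the bounds when $\log T$ is a large enough polynomial in $\rho$ and the inverse minimal gap.

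## 1 Introduction

In a MAMAB [2], each of $N$ agents selects one of $K$ actions, and the team receives a sum of $\rho$ noisy local rewards. The smallest asymptotic regret on an instance $\theta$ is $C^\star_\theta\log T$. The constant $C^\star_\theta$ is the cost of the cheapest *exploration plan* that rules out every sub-optimal action. This plan solves a convex program with about $K^N$ variables and constraints.

Vannella, Proutiere and Jeong [23] replace the program by smaller ones and obtain a tunable trade-off between regret and running time. They do not bound the worst-case ratio between the resulting regret constant and $C^\star_\theta$. Their methods also take time exponential in the elimination width of the factor graph. It is natural to ask whether the trade-off belongs to these approximations or to the problem.

On general instances, even finding the best action is NP-hard. The question is therefore most informative where planning is easy but the width is large. The standard example is the class of *attractive* instances, in which agents are binary and each pairwise reward favors agreement. Here the best action, and the best action with any set of agents fixed, are minimum cuts. We show that exploration is nevertheless hard on this class, and we quantify by how much.

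**Contributions.** Our main result is that, for attractive instances and under the randomized Exponential Time Hypothesis (rETH), the price of computing a plan in time $\exp(\rho^\beta)$ is a factor $\rho^{1-\beta\pm o(1)}$ in cost.

*1) Computational lower bounds.* No polynomial-time algorithm finds a plan of cost $\rho^{1-\varepsilon}C^\star_\theta$ on all attractive instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, time $\exp(\rho^\beta)$ does not suffice for the ratio $\rho^{1-\beta-\varepsilon}$, and time $\exp(\mathrm{width}^{1-\varepsilon})$ does not suffice for the ratio $\rho^{1-\varepsilon}$. These bounds hold even if each agent belongs to at most three factors. They also apply to the regret of any learner with this total running time that is *safe*, meaning that its regret is at most $T^{3/4}$ on instances solved by the local relaxation.

*2) A matching approximation.* For each $k\in[\rho]$, we reduce the program to one over blocks of at most $k$ group actions. On attractive instances, it yields a plan of cost at most $48(\rho/k)C^\star_\theta$ in time $\exp(O(k\log(2\rho/k)))$, up to a polynomial factor. The method applies to any MAMAB whose reward can be maximized after adding single-agent terms.

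*3) The BSM algorithm.* Block Sampling for MAMABs (BSM) turns these plans into a safe learner. When $\log T$ is a large enough polynomial in $\rho$ and the inverse minimal gap, its regret on attractive instances is $O((\rho/k)C^\star_\theta\log T)$. It attains the exponents of the lower bound.

## 2 Related Work

The regret constant goes back to Graves and Lai [10]. It was specialized to combinatorial semi-bandits in [7] and to MAMABs in [23], and OSSB [6] attains it given a solver for the program. Cuvelier et al. [8] give a polynomial-time solver under assumptions that include linear maximization, budgeted linear maximization, and a compact description of the convex hull of the actions. These works provide algorithms. We are not aware of an earlier lower bound on the ratio that efficient exploration can achieve in MAMABs with easy planning.

Let $\tilde A$ be the number of group actions. CUCB has regret of order $\rho\tilde A\log(T)/\Delta_{\min}$ [17]. By using the independence of the rewards, Thompson sampling replaces the factor $\rho$ in the leading term by $\log\rho$ [24]. Both maximize perturbed rewards in every round, and these need not be attractive even when $\theta$ is. Our lower bound shows that a safe polynomial-time learner cannot improve the first of these orders by any power of $\rho$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

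Hardness in graphical bandits has been derived from the hardness of planning [21]. Learning is known to be hard despite easy offline problems for specially constructed function classes [3] and for robust bandits [16]. In our setting logarithmic regret is attainable, and the hardness concerns its leading constant.

Our trade-off parallels the one for maximum independent set, established by Chalermsook et al. [4] (see also [1]). We use the same PCP [20, 22] and a standard amplification [25], and splitting solutions into blocks is a familiar device in that literature. Our gadget asks a cut to separate many ordered pairs, as in the directed partitioning problems of [5]. The new steps connect such problems to exploration: we show that any cheap plan must contain a solution of the hard problem, and that reducing both variables and constraints loses the factor $\rho/k$ only once.

## 3 Problem Setting

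We use the model of [23]. There are $N$ agents with $K\ge2$ actions each, and $\rho$ nonempty groups $\mathcal S_e\subseteq[N]$ of size at most $d$ that cover the agents. A global action $a$ selects the *group action* $j=(e,a_e)$ in each group $e$, and there are $\tilde A$ group actions in total. Each selected group action returns an independent, observed reward with law $\mathcal N(\theta_j,1/2)$.

We write $\theta(a)=\sum_e\theta_e(a_e)$ and assume that its maximizer $a^\star$ is unique. The gaps are $\Delta(a)=\theta(a^\star)-\theta(a)$, the smallest positive gap is $\Delta_{\min}$, and the regret is $R_\theta(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$. When $\theta$ is the input of an algorithm, it is rational, and $|\theta|$ is the length of its encoding.

**Exploration plans.** Let $J(a)=\{(e,a_e):a_e\ne a^\star_e\}$ and $\mathcal J=\bigcup_aJ(a)$. A *plan* $v$ is a list of sub-optimal actions with weights $v_a\ge0$. Define
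$$\tilde v_j=\sum_{a:\,j\in J(a)}v_a,\qquad \mathrm{cost}(v)=\sum_av_a\Delta(a).$$
The plan is *feasible* if
$$\sum_{j\in J(a)}\tilde v_j^{-1}\le\Delta(a)^2,\qquad\forall a\ne a^\star. \tag{1}$$
The constant $C^\star_\theta$ is the minimal cost of a feasible plan. Every uniformly good learner satisfies $\liminf_T R_\theta(T)/\log T\ge C^\star_\theta$ [23, Thm. 4.1].

**Instances with easy planning.** An instance is *binary pairwise* if $K=2$ and $d\le2$, in which case $\tilde A\le4\rho$. It is *attractive* if, in addition, every factor on two agents satisfies
$$\theta_e(0,0)+\theta_e(1,1)\ge\theta_e(0,1)+\theta_e(1,0).$$
A *planner* for $\theta$ takes functions $h_1,\dots,h_N$ and returns a maximizer of $\theta(a)+\sum_ih_i(a_i)$. By choosing large $h_i$, it can fix the actions of any agents. For attractive instances, one minimum cut implements a planner call [15].

The *local relaxation* maximizes $\sum_j\theta_j\tau_j$ over families of distributions $\tau_e$ on the actions of each group that agree on single-agent marginals. An instance is *locally tight* if this linear program has a unique maximizer and that maximizer is a global action. The best action of such an instance can be found in polynomial time.

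For an elimination order $\mathcal O$ of the agents, the *width* $A_{\mathcal O}$ is the largest scope of a factor created by variable elimination. The subroutines of [23] take time exponential in $A_{\mathcal O}$.

**Learners and their running time.** A learner receives the factor graph, the horizon $T$ and possibly an elimination order. It repeatedly chooses an action and a number of rounds for which to play it. It then reads as many digits as it wishes of the average reward of each group. Its *running time* is its total number of computation steps. Round-by-round learners are a special case.

A learner is *safe* at horizon $T$ if $R_\lambda(T)\le T^{3/4}$ for every binary pairwise, locally tight $\lambda$ with means in $[-1,1]$ on the given graph. Safety is a weak finite-time counterpart of being uniformly good. It places no limit on running time.

**Complexity assumptions.** We use $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and rETH. The latter states that no bounded-error randomized algorithm decides 3SAT formulas with $n$ clauses in time $2^{o(n)}$ (see [12]).

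## 4 Computational Lower Bounds

We first record what unlimited computation achieves. For $j\in\mathcal J$, let $\Delta_j=\min\{\Delta(a):j\in J(a)\}$, and let $H_\theta=\sum_{j\in\mathcal J}1/\Delta_j$.

**Lemma 4.1.** *Every MAMAB satisfies $H_\theta/\sqrt\rho\le C^\star_\theta\le H_\theta\le\tilde A/\Delta_{\min}$.*

The proof is in App. B.1. Since $H_\theta$ takes at most $\tilde A$ planner calls to compute, the *value* $C^\star_\theta$ of an attractive instance is easy to estimate within a factor $\sqrt\rho$. Finding a *plan* turns out to be much harder.

Let $\mathcal F_\rho$ be the class of attractive instances with $\rho$ factors, at most three factors per agent, means in $[-1,1]$ and $\Delta_{\min}\ge1/\rho$. Fix $\varepsilon,\beta\in(0,1)$ with $\beta+\varepsilon<1$. We consider three regimes.

| Regime | Time budget $U$ | Ratio $\alpha$ | Assumption |
|---|---|---|---|
| (i) | $1$ | $\rho^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
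| (ii) | $\exp(\rho^\beta)$ | $\rho^{1-\beta-\varepsilon}$ | rETH |
| (iii) | $\exp(A_{\mathcal O}^{1-\varepsilon})$, with $\mathcal O$ given as input | $\rho^{1-\varepsilon}$ | rETH |

**Theorem 4.2.** *In each regime, under its assumption, no randomized algorithm with running time $U\cdot\mathrm{poly}(|\theta|)$ does the following for all large $\rho$ and all rational $\theta\in\mathcal F_\rho$: with probability at least $1/2$, it outputs a feasible plan of cost at most $\alpha\tilde A/\Delta_{\min}$. In particular, none achieves cost $\alpha C^\star_\theta$.*

The theorem covers any approximation of the program that produces a feasible plan. Regime (iii) shows that the exponential dependence on the width in [23] cannot be reduced to $\exp(A_{\mathcal O}^{1-\varepsilon})$ without a nearly linear worst-case ratio.

A learner need not solve the program at all. The next result shows that this does not help.

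**Theorem 4.3.** *Let $T(\rho)\ge\rho^{20}$ be an integer computable in time $\mathrm{poly}(\rho)$. In each regime, under its assumption, no learner has all of the following properties at horizon $T=T(\rho)$ for all large $\rho$:*

1. *it is safe on factor graphs with $\rho$ factors;*
2. *on every $\theta\in\mathcal F_\rho$, its running time is at most $U\cdot\mathrm{poly}(\rho)$ with probability at least $3/4$;*
3. *on every $\theta\in\mathcal F_\rho$, $R_\theta(T)\le\alpha(\tilde A/\Delta_{\min})\log T$.*

*The same holds with $C^\star_\theta$ in place of $\tilde A/\Delta_{\min}$.*

The proofs are in App. A. The hard instance has many *probe* factors. Putting a probe in the state $(1,0)$ at little cost requires the agents to satisfy a conjunction of literals. One near-optimal action does so for $s\approx\rho$ probes at once. To rule this action out, constraint (1) demands a total weight of order $s^2$ on those probes, in units of $\Delta_{\min}^{-2}$. A plan can collect this weight cheaply only through actions that satisfy many conjunctions, and such actions are hard to find.

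Theorem 4.3 concerns horizons tied to the size of the instance. Some restriction of this kind is necessary: on a fixed instance, an exhaustive search can be spread over a vanishing fraction of the rounds as $T\to\infty$. For learners that use polynomial time per round, regime (i) covers polynomial horizons and regime (ii) covers horizons up to $\exp(\rho^\beta)$.

## 5 A Matching Approximation

In this section, $\theta$ is any MAMAB with a planner. Fix $k\in[\rho]$. A *block* is a nonempty set $B$ of at most $k$ group actions contained in some $J(a)$. There are at most $(3\tilde A/k)^k$ blocks. Let $a^B$ be an action of smallest gap with $B\subseteq J(a^B)$, and let $\Delta_B=\Delta(a^B)$. One planner call finds $a^B$. All proofs for this section are in App. B.

### 5.1 Variable reduction

We keep only the actions in $\mathcal A_k=\{a^B:B\text{ is a block}\}$.

**Lemma 5.1.** *For every plan $v$, there is a plan $v'$ supported on $\mathcal A_k$ with $\tilde v'\ge\tilde v$ and $\mathrm{cost}(v')\le\lceil\rho/k\rceil\,\mathrm{cost}(v)$.*

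### 5.2 Constraint reduction

Checking (1) block by block would lose a second factor $\rho/k$. We avoid this by measuring how many group actions can be explored per unit of regret. If this rate is small, actions with large $J(a)$ have large gaps and are easy to rule out. If it is large, then so is $C^\star_\theta$.

**Lemma 5.2.** *We have $\max_{a\ne a^\star}|J(a)|/\Delta(a)\le C^\star_\theta$. With polynomially many planner calls, one can compute $\Gamma\le2dC^\star_\theta$ such that $|J(a)|\le\Gamma\Delta(a)$ for all $a$.*

The *block program* minimizes $\mathrm{cost}(v)$ over plans supported on $\mathcal A_k$, subject to
$$\sum_{j\in B}\tilde v_j^{-1}\le\Delta_B\min\{\Delta_B,\ k/\Gamma\}\qquad\text{for every block }B. \tag{2}$$

**Lemma 5.3.** *Every plan satisfying (2) is feasible. The value of the block program is at most $3d(\tilde A/k)C^\star_\theta$.*

**Theorem 5.4.** *Given $\theta$, $k$ and a planner, one can compute a feasible plan with at most $\tilde A$ actions and cost at most $6d(\tilde A/k)C^\star_\theta$, using $(3\tilde A/k)^{O(k)}\mathrm{poly}(|\theta|)$ steps and planner calls. For attractive instances, the cost is at most $48(\rho/k)C^\star_\theta$ and the total time is $(2\rho/k)^{O(k)}\mathrm{poly}(|\theta|)$.*

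On attractive instances, $k=1$ gives the ratio $O(\rho)$ in polynomial time. The choice $k=\lceil\rho^\beta/\log^2\rho\rceil$ gives the ratio $O(\rho^{1-\beta}\log^2\rho)$ in time $\exp(\rho^\beta)\mathrm{poly}(|\theta|)$. These match regimes (i) and (ii) of Theorem 4.2.

## 6 The BSM algorithm

BSM computes one plan from a rough estimate, executes it, and tests the estimate before committing. This scheme, including the fallback to UCB, follows Lattimore and Szepesvári [18]. Its test does not enumerate the global actions. The factor graph is binary pairwise, and $L=\lceil\log T\rceil$.

**Initialization.** For each group action $j$, play an action that selects $j$ for $\lceil\sqrt L\rceil$ rounds. Let $\mu_j$ be the average reward of $j$ in that batch, clipped to $[-1,1]$ and rounded to the nearest multiple of $1/L$. In each factor on two agents, raise $\mu_e(1,1)$ by the least amount that makes the factor attractive. Use minimum cuts to compute a best action $\hat a$ of $\mu$ and its margin $g$ over the second best action. If $g<1/L$, fall back.

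**Exploration.** Compute the plan $v$ of Theorem 5.4 for $\mu$. Play each action $a$ of the plan $\lceil100Lv_a\rceil$ times, and play $\hat a$ for $\lceil100L\rho/g^2\rceil$ rounds.

**Verification.** Let $n_j$ count the samples of $j$ in the exploration phase, and set $\|x\|^2=\sum_jn_jx_j^2$. Let $X$ be the vector of empirical means in that phase, read with a rounding error of norm at most $\sqrt L$. If $\|X-\mu\|>4\sqrt L$, fall back.

**Exploitation.** Play $\hat a$ in all remaining rounds.

To *fall back* is to run UCB on the $2^N$ global actions for the remaining rounds.

**Theorem 6.1.** *There is an absolute constant $c_0$ such that, for every $k\in[\rho]$, the following hold.*

1. *If $\log T\ge(2\rho)^{c_0}$, then BSM is safe.*
2. *Suppose that $\theta$ is attractive with means in $[-1,1]$, and that $\log T\ge(2\rho/\min\{1,\Delta_{\min}\})^{c_0}$. Then*
$$R_\theta(T)\le c_0\,\frac\rho k\,C^\star_\theta\log T,$$
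*and with probability at least $3/4$ the running time is $(2\rho/k)^{O(k)}\mathrm{poly}(\rho,\log T)$.*

The proof is in App. C. Choosing $k$ as in Sec. 5 and applying Theorem 4.3 gives the trade-off for learners.

**Corollary 6.2.** *Assume rETH, and let $T=2^{\rho^c}$ for a sufficiently large fixed integer $c$. Consider safe learners that, on each instance of $\mathcal F_\rho$, run in time $\exp(\rho^\beta)\mathrm{poly}(\rho)$ with probability at least $3/4$. For every $\beta\in(0,1)$, the infimum of the exponents $\zeta$ for which such a learner guarantees $R_\theta(T)\le\rho^\zeta C^\star_\theta\log T$ on $\mathcal F_\rho$, for all large $\rho$, is $1-\beta$.*

At the same horizon, BSM with $k=\rho$ has regret $O(C^\star_\theta\log T)$. The factor $\rho^{1-\beta}$ is therefore due to the time limit alone.

## 7 Conclusions

Under rETH, we determined the exponent of the trade-off between computation and exploration cost in attractive MAMABs. The trade-off exists even though planning is a minimum cut.

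Two questions remain open. First, the alternative instance in the proof of Theorem 4.3 is locally tight and very close to an attractive instance, but it is not attractive. We do not know the trade-off for learners that may fail on all non-attractive instances. Second, our matching learner needs $\log T$ to be polynomially large. At polynomial horizons the lower bound still holds, but we have not shown that unlimited computation does better there.

# Appendix

## A Lower bound proofs

### A.1 A hard family of conjunctions

We use the almost-linear-size PCP with small free-bit complexity obtained from Moshkovitz and Raz [20] and Samorodnitsky and Trevisan [22]. See also [4, Thm. 4.2] and [1, Sec. 1].

**Theorem A.1** ([20, 22]). *For every $\delta'>0$, there are arbitrarily large constants $G$ for which 3SAT has a polynomial-time non-adaptive verifier with the following properties. On formulas with $n$ clauses, it uses $(1+o(1))\log_2n$ random bits and reads $O(1)$ bits of a proof. For each random string, it accepts at most $G^{\delta'}$ configurations of these bits. A satisfiable formula has a proof accepted with probability at least $1/2$. For an unsatisfiable formula, every proof is accepted with probability at most $1/G$.*

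**Lemma A.2.** *Fix $\gamma,\delta\in(0,1)$, and let $M=\lceil n^{1/\gamma}\rceil$ and $s=\lceil M^{1-\delta}\rceil$. A randomized polynomial-time algorithm maps a formula $\varphi$ with $n$ clauses to $M$ conjunctions, each of $O(\log M)$ literals, over $p=n^{1+o(1)}$ variables. With probability $1-o(1)$:*

- *if $\varphi$ is satisfiable, some assignment satisfies at least $s$ conjunctions;*
- *otherwise, every assignment satisfies fewer than $p$ conjunctions.*

*Proof.* Apply Theorem A.1 with $\delta'=\delta/4$ and $G^{\delta'}\ge2$, and let $F=\lfloor G^{\delta'}\rfloor$. The variables are the proof bits that can be read, padded so that $p\ge n$. For each random string, write the accepting configurations as conjunctions, and pad with contradictory conjunctions to get exactly $F$ of them.

The fraction of this list satisfied by a proof is its acceptance probability divided by $F$. If $\varphi$ is satisfiable, the fraction is at least $1/(2F)\ge G^{-\delta/2}$ for some proof. Otherwise it is at most $1/G$ for every proof.

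Output $M$ independent conjunctions, each the AND of $\lceil\log_GM\rceil$ independent uniform members of the list. In the satisfiable case, a fixed proof satisfies each with probability at least $(GM)^{-\delta/2}$. The expected number satisfied is at least $2s$ for large $n$, and Chebyshev's inequality gives the claim. In the unsatisfiable case, each assignment satisfies each conjunction with probability at most $1/M$. The probability that some assignment satisfies $p$ of them is at most $2^p\binom MpM^{-p}\le2^p/p!=o(1)$. $\square$

We set $\delta=\varepsilon/8$. We take $\gamma=\varepsilon/2$ in regimes (i) and (iii), and $\gamma=\beta+\varepsilon/2$ in regime (ii). Then $p=M^{\gamma+o(1)}$ and $\gamma<1-\delta$, so $2p\le s\le M$ for large $n$. Below, we condition on the conclusion of Lemma A.2.

### A.2 The instance

Let $\eta=1/M$. The binary variables are a root $r$, the variables $x_1,\dots,x_p$ of Lemma A.2, and a pair $y_u,z_u$ for each conjunction $u\in[M]$. An *implication* $w\to w'$ is a factor with mean $-1$ at $(w,w')=(1,0)$ and mean $0$ elsewhere. The *base factors* are:

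- a root factor on $r$ alone, with mean $-\eta r$;
- an implication $w\to r$ for every variable $w\ne r$;
- an implication $y_u\to x_i$ whenever conjunction $u$ contains $x_i$;
- an implication $x_i\to z_u$ whenever conjunction $u$ contains $\neg x_i$;
- a *probe* on $(y_u,z_u)$ for each $u$, with mean identically zero.

List the base factors so that, for each $u$, those containing $y_u$ or $z_u$ are consecutive. Create one agent for each occurrence of a variable in a base factor. Join consecutive occurrences of the same variable by an *equality* factor, with mean $-1$ if they differ and $0$ otherwise. Call the resulting instance $\theta$, and let $\mathcal O$ order the agents according to their base factors.

An action is *valid* if it violates no implication and no equality. A valid action assigns a single value to each variable. Let $P(a)$ be the number of probes that $a$ puts in the state $(1,0)$. A *witness* is a valid action with $P(a)\ge p$. Witnesses can be recognized in polynomial time.

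**Lemma A.3.** *For large $n$, the following hold.*

1. *We have $a^\star=0$, $\Delta_{\min}=\eta$, $M\le\rho=O(M\log M)$, $\theta\in\mathcal F_\rho$ and $A_{\mathcal O}\le p+4$.*
2. *Every action that is not a witness satisfies $P(a)\le p\Delta(a)/\eta$.*
3. *If $\varphi$ is unsatisfiable, there is no witness.*
4. *If $\varphi$ is satisfiable, there is a valid action $b$ with $P(b)=s$ and $\Delta(b)=\eta$.*

*Proof.* (1) The zero action has mean $0$. Every other valid action, for example the all-ones action, has $r=1$ and mean $-\eta$. Invalid actions have mean at most $-1$. All factors are attractive, and each agent lies in one base factor and at most two equalities. There are between $M$ and $O(M\log M)$ base factors, and at most twice as many equalities.

A factor created by elimination involves only remaining agents that share an original factor with an eliminated agent. It therefore suffices to count the original factors split by a prefix of $\mathcal O$. At most one base factor is split. At most one equality is split per variable, and only for $r$, the $x_i$, and a single pair $y_u,z_u$. The total is at most $p+4$.

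(2) The zero action has $P=0$. Any other valid non-witness has $P(a)<p$ and $\Delta(a)=\eta$. An invalid action has $P(a)\le M\le\Delta(a)/\eta$.

(3) If a valid action has $(y_u,z_u)=(1,0)$, the implications force $x$ to satisfy conjunction $u$. A witness would thus give an assignment satisfying $p$ conjunctions.

(4) Take $x$ satisfying a set $I$ of $s$ conjunctions, and set $r=1$. Set $(y_u,z_u)=(1,0)$ for $u\in I$, and $(y_u,z_u)=(0,1)$ for $u\notin I$. $\square$

In the satisfiable case, let $Q\subseteq J(b)$ be the $s$ group actions that put a probe of $I$ in the state $(1,0)$.

Our choice of parameters has two consequences. First, in every regime and for large $n$,
$$\frac{s^2}{p\rho}=\rho^{1-\gamma-2\delta+o(1)}>320\,\alpha. \tag{3}$$
Second, an algorithm that decides $\varphi$ with bounded error in time $\mathrm{poly}(U,\rho)$ contradicts the assumption of the regime. This is immediate in regime (i). In regime (ii), $\log U=n^{\beta/\gamma+o(1)}=o(n)$. In regime (iii), $\log U\le(p+4)^{1-\varepsilon}=o(n)$.

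By Lemma A.3(3), it now suffices to find a witness in time $\mathrm{poly}(U,\rho)$, with probability bounded away from zero, whenever $\varphi$ is satisfiable. A constant number of repetitions then decides $\varphi$.

### A.3 Proof of Theorem 4.2

*Proof.* Suppose that $\varphi$ is satisfiable, and let $v$ be a feasible plan that contains no witness. We apply the Cauchy–Schwarz inequality, constraint (1) for $b$, and Lemma A.3(2), in that order:
$$s^2\le\Big(\sum_{j\in Q}\tilde v_j^{-1}\Big)\Big(\sum_{j\in Q}\tilde v_j\Big)\le\eta^2\sum_av_aP(a)\le\eta p\,\mathrm{cost}(v).$$
Since $\tilde A\le4\rho$, (3) gives
$$\mathrm{cost}(v)\ge\frac{s^2}{4p\rho}\cdot\frac{\tilde A}{\Delta_{\min}}>\alpha\frac{\tilde A}{\Delta_{\min}}.$$
An algorithm as in the theorem would therefore list a witness with probability at least $1/2$, a contradiction. The last statement follows from Lemma 4.1. $\square$

### A.4 A locally tight alternative

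Suppose that $\varphi$ is satisfiable. For $\xi\ge0$, define
$$\lambda^\xi_j=\theta_j+\frac{2\eta}s\mathbb 1\{j\in Q\}+\xi\,\mathbb 1\{b\text{ selects }j\}.$$

**Lemma A.4.** *For all small $\xi>0$, the instance $\lambda^\xi$ is locally tight, has means in $[-1,1]$, and has best action $b$. Under $\lambda^\xi$, every non-witness has gap at least $\eta$.*

*Proof.* Let $\tau$ be feasible for the local relaxation. Let $V$ be the sum, over implications and equalities, of the probability of a violation under $\tau$. Let $m$ be the probability that the agent of the root factor plays $1$.

Along an implication or an equality, the probability of playing $1$ drops by at most the violation probability of that factor. From the occurrence of $y_u$ in its probe, a simple path of equalities and the implication $y_u\to r$ lead to the agent of the root factor. Hence $\tau_j\le m+V$ for every $j\in Q$. Since $2\eta\le1$,
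$$\sum_j\lambda^0_j\tau_j\le-\eta m-V+2\eta(m+V)\le\eta=\lambda^0(b).$$
So $b$ maximizes the relaxation for $\lambda^0$. It is the unique maximizer of the term multiplied by $\xi$, and hence the unique maximizer for $\lambda^\xi$. The bound on the means is clear.

Every non-witness has $\lambda^0(a)\le0$. Indeed, the zero action has mean $0$, another valid non-witness has mean at most $-\eta+2\eta p/s\le0$, and an invalid action has mean at most $-1+2\eta\le0$. The term in $\xi$ can only increase the gaps to $b$. $\square$

### A.5 Proof of Theorem 4.3

*Proof.* Suppose that a learner has the three properties and that $\varphi$ is satisfiable. Let $E$ be the event that it plays no witness in $T$ rounds. We first show that $\mathbb P_\theta(E)<1/2$.

Under $\lambda^\xi$, the gaps of the actions played on $E$ sum to at least $\eta T$. Safety and $M\le\rho\le T^{1/20}$ give
$$\mathbb P_{\lambda^\xi}(E)\le MT^{-1/4}\le T^{-1/5}.$$

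Stop the interaction at time $T$, or when the learner first selects a witness, before that reward is drawn. The event $E$ is determined at this stopping time. Let $N_j$ count the samples of $j$ up to it. The change-of-measure inequality [13, Lemma 1], for Gaussian rewards of variance $1/2$, states that
$$\sum_j\mathbb E_\theta[N_j](\lambda^\xi_j-\theta_j)^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\lambda^\xi}(E)\big).$$
Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

Assume that $\mathbb P_\theta(E)\ge1/2$. The right side is then at least $\frac1{10}\log T-\log2\ge\frac1{20}\log T$. Let $\xi\to0$. Only non-witnesses contribute to the $N_j$, so Lemma A.3(2) gives
$$\frac{\log T}{20}\le\frac{4\eta^2}{s^2}\sum_{j\in Q}\mathbb E_\theta[N_j]\le\frac{4\eta p}{s^2}R_\theta(T).$$
By (3),
$$R_\theta(T)\ge\frac{s^2}{320\,p\rho}\cdot\frac{\tilde A}{\Delta_{\min}}\log T>\alpha\frac{\tilde A}{\Delta_{\min}}\log T,$$
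which contradicts property 3. Hence $\mathbb P_\theta(E)<1/2$.

By property 2, with probability at least $1/4$ the learner selects a witness within its time bound. We simulate it on $\theta$ up to that bound. Each observation is Gaussian with a known rational mean and variance, and the learner reads no more digits than it has steps. We can thus sample all the digits it reads in time $\mathrm{poly}(U,\rho)$, with total variation error at most $1/20$. The simulation finds a witness with probability at least $1/5$, a contradiction. The last statement follows from Lemma 4.1. $\square$

## B Approximation proofs

### B.1 Proof of Lemma 4.1

The following lemma is the optimality condition behind the Kiefer–Wolfowitz theorem [14] and the Eisenberg–Gale program [9].

**Lemma B.1.** *Let a finite family of sets $B\subseteq\mathcal J$ cover $\mathcal J$, with costs $c_B>0$, and let $\pi_j>0$ for $j\in\mathcal J$. There are weights $w_B\ge0$ such that, with $\tilde w_j=\sum_{B\ni j}w_B$,*
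$$\sum_Bc_Bw_B=\sum_j\pi_j\qquad\text{and}\qquad\sum_{j\in B}\frac{\pi_j}{\tilde w_j}\le c_B\ \text{ for all }B.$$

*Proof.* The function $\sum_Bc_Bw_B-\sum_j\pi_j\log\tilde w_j$ is lower semicontinuous on $w\ge0$, is finite for positive $w$, and tends to infinity with $\|w\|_1$. It therefore has a minimizer, at which every $\tilde w_j$ is positive. There, the partial derivative $c_B-\sum_{j\in B}\pi_j/\tilde w_j$ is nonnegative, and it vanishes when $w_B>0$. Multiplying by $w_B$ and summing gives the equality. $\square$

*Proof of Lemma 4.1.* Apply Lemma B.1 to the sets $J(a)$, with costs $\Delta(a)$ and $\pi_j=1/\Delta_j$. This gives a plan of cost $H_\theta$ with $\sum_{j\in J(a)}(\Delta_j\tilde v_j)^{-1}\le\Delta(a)$. Since $\Delta_j\le\Delta(a)$ for $j\in J(a)$, the plan is feasible. Hence $C^\star_\theta\le H_\theta\le\tilde A/\Delta_{\min}$.

Conversely, let $v$ be feasible. Then $\tilde v_j\ge\Delta_j^{-2}$, and Cauchy–Schwarz gives $\Delta(a)\ge\rho^{-1/2}\sum_{j\in J(a)}\tilde v_j^{-1/2}$. Multiplying by $v_a$ and summing, we get $\mathrm{cost}(v)\ge\rho^{-1/2}\sum_j\tilde v_j^{1/2}\ge H_\theta/\sqrt\rho$. $\square$

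### B.2 Proof of Lemma 5.1

*Proof.* For each action $a$ of the plan, partition $J(a)$ into at most $\lceil\rho/k\rceil$ blocks. For each of these blocks $B$, add weight $v_a$ to $a^B$. Every $j\in J(a)$ still receives weight at least $v_a$, and each block costs $v_a\Delta_B\le v_a\Delta(a)$. $\square$

### B.3 Proof of Lemma 5.2

*Proof.* Let $\Gamma_0=\max_{a\ne a^\star}|J(a)|/\Delta(a)$, attained at $a'$. For a feasible plan $v$,
$$\mathrm{cost}(v)\ge\frac1{\Gamma_0}\sum_av_a|J(a)|\ge\frac1{\Gamma_0}\sum_{j\in J(a')}\tilde v_j\ge\frac1{\Gamma_0}\cdot\frac{|J(a')|^2}{\Delta(a')^2}=\Gamma_0.$$
The third inequality uses Cauchy–Schwarz and (1). This proves the first claim, and in particular $C^\star_\theta\ge1/\Delta_{\min}$.

Let $D_i$ be the number of groups containing agent $i$, and let $W(a)=\sum_iD_i\mathbb 1\{a_i\ne a^\star_i\}$. Then $|J(a)|\le W(a)\le d|J(a)|$. For a given $\Gamma$, one planner call maximizes $\theta(a)+W(a)/\Gamma$ and so tests whether $W(a)\le\Gamma\Delta(a)$ for all $a$.

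Compute $\Delta_{\min}=\min_j\Delta_j$, start from $\Gamma=1/\Delta_{\min}$, and double $\Gamma$ until the test succeeds. Since $\max_{a\ne a^\star}W(a)/\Delta(a)$ lies in $[1/\Delta_{\min},\,d\rho/\Delta_{\min}]$, this takes $O(\log(2d\rho))$ tests. The result is at most twice that maximum, and hence at most $2d\Gamma_0$. $\square$

### B.4 Proof of Lemma 5.3

*Proof.* **Feasibility.** Let $a\ne a^\star$. Every block $B\subseteq J(a)$ has $\Delta_B\le\Delta(a)$. If $|J(a)|\le k$, then (2) for $B=J(a)$ implies (1). Otherwise, let $B$ consist of the $k$ elements of $J(a)$ with the largest $\tilde v_j^{-1}$. Then
$$\sum_{j\in J(a)}\tilde v_j^{-1}\le\frac{|J(a)|}k\sum_{j\in B}\tilde v_j^{-1}\le\frac{\Gamma\Delta(a)}k\cdot\frac{k\Delta_B}\Gamma\le\Delta(a)^2.$$

**Value.** We satisfy the two terms of the minimum in (2) with two separate plans.

Apply Lemma 5.1 to an optimal plan, obtaining $v'$. Constraint (1) for $a^B$ gives $\sum_{j\in B}(\tilde v'_j)^{-1}\le\Delta_B^2$. As $\tilde A\ge2\rho$, we have $\mathrm{cost}(v')\le\lceil\rho/k\rceil C^\star_\theta\le(\tilde A/k)C^\star_\theta$.

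Next, apply Lemma B.1 to the blocks, with costs $\Delta_B$ and $\pi_j=1$. Form $v''$ by adding weight $\Gamma w_B/k$ to $a^B$ for each block $B$. Then $\tilde v''_j\ge\Gamma\tilde w_j/k$, so $\sum_{j\in B}(\tilde v''_j)^{-1}\le k\Delta_B/\Gamma$. By Lemma 5.2, $\mathrm{cost}(v'')=\Gamma|\mathcal J|/k\le2d(\tilde A/k)C^\star_\theta$.

The plan $v'+v''$ satisfies (2) and has the stated cost. $\square$

### B.5 Proof of Theorem 5.4

*Proof.* Compute $a^\star$, the blocks, the actions $a^B$ and $\Gamma$. The block program is then an explicit convex program with at most $(3\tilde A/k)^k$ variables and as many constraints (2).

Its value lies between $1/\Delta_{\min}$ and $3d\tilde A^2/\Delta_{\min}$, by Lemmas 4.1, 5.2 and 5.3. So the optimal weights are at most $3d\tilde A^2/\Delta_{\min}^2$. Increase each of them by any amount up to $(\Delta_{\min}\sum_{a\in\mathcal A_k}\Delta(a))^{-1}$. This preserves (2) and at most doubles the cost. Thus the feasible points within a factor $2$ of the optimum contain a cube inside a known box, and both side lengths have polynomial encoding length. The ellipsoid method [11] finds such a point $v$ in time polynomial in the size of the program.

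Finally, compute an optimal vertex of the linear program that minimizes $\mathrm{cost}(v')$ over plans on $\mathcal A_k$ with $\tilde v'\ge\tilde v$. It is a feasible plan, costs no more than $v$, and has at most $|\mathcal J|\le\tilde A$ nonzero weights. For attractive instances, substitute $d=2$ and $\tilde A\le4\rho$. $\square$

## C Regret upper bound

We prove Theorem 6.1. All constants in $O(\cdot)$ are absolute, and $c_0$ is chosen large enough for the comparisons with $L$ below. True gaps are at most $2\rho$, and there are at most $4^\rho$ global actions.

The total reward of an action has variance $\rho/2$. The standard bounds for UCB [19, Thms. 7.1 and 7.2] therefore show that the fallback has expected regret at most each of
$$O\big(\rho4^\rho(1+L/\Delta_{\min})\big)\qquad\text{and}\qquad O\big(\sqrt{\rho4^\rho TL}+\rho4^\rho\big). \tag{4}$$

**Length of the phases.** Initialization takes $O(\rho\sqrt L)$ rounds. By Theorem 5.4 and Lemma 4.1, the plan costs at most $192\rho^2/g$ under $\mu$, so its weights sum to at most $192\rho^2/g^2$. Exploration therefore takes
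$$O(L\rho^2/g^2+\rho)=O(\rho^2L^3) \tag{5}$$
rounds. Both phases fit within the horizon.

**Soundness of the test.** Let $\lambda$ be any true parameter, and condition on the initialization. Every $n_j$ is then fixed and positive, since the plan covers all group actions that $\hat a$ does not select. If $\bar X$ is the vector of exact empirical means, then $2\|\bar X-\lambda\|^2$ is chi-squared with $\tilde A$ degrees of freedom. Its exponential moment at $1/4$ gives
$$\mathbb P\big(\|\bar X-\lambda\|>2\sqrt L\big)\le2^{\tilde A/2}\exp(-2L)\le1/T.$$
Outside this event,
$$\|X-\lambda\|\le3\sqrt L. \tag{6}$$

Suppose that (6) holds and the test is passed. Then $\|\lambda-\mu\|\le7\sqrt L$. For $a\ne\hat a$, let $\Delta_\mu(a)$ be its gap under $\mu$, and let $Z$ be the set of group actions selected by exactly one of $a$ and $\hat a$. Feasibility of the plan and the number of plays of $\hat a$ give
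$$\sum_{j\in Z}\frac1{n_j}\le\frac{\Delta_\mu(a)^2+g^2}{100L}\le\frac{\Delta_\mu(a)^2}{50L}.$$
By Cauchy–Schwarz,
$$|\lambda(\hat a)-\lambda(a)-\Delta_\mu(a)|\le\frac7{\sqrt{50}}\,\Delta_\mu(a)<\Delta_\mu(a).$$
So $\hat a$ is optimal for $\lambda$. BSM thus commits to a sub-optimal action with probability at most $1/T$, which adds at most $2\rho$ to its regret.

**Safety.** By (4), (5) and the previous step, every binary pairwise $\lambda$ with means in $[-1,1]$ satisfies
$$R_\lambda(T)=O\big(\rho^3L^3+\sqrt{\rho4^\rho TL}+\rho4^\rho\big).$$
This is at most $T^{3/4}$ when $\log T\ge(2\rho)^{c_0}$, which proves part 1.

**Accuracy on attractive instances.** Let $\theta$ be as in part 2, and let $\kappa=\min\{1,\Delta_{\min}\}$. Let $\mathcal G$ be the event that all initialization averages are within $L^{-1/8}$ of their means. The Gaussian tail bound gives $\mathbb P(\mathcal G^c)\le8\rho\exp(-L^{1/4})$.

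On $\mathcal G$, each error is at most $2L^{-1/8}$ after clipping and rounding. Since $\theta$ is attractive, each correction is at most $8L^{-1/8}$. Hence $\|\mu-\theta\|_\infty\le10L^{-1/8}$, and the difference between the means of any two actions changes by at most $20\rho L^{-1/8}\le\Delta_{\min}/2$. It follows that
$$\hat a=a^\star,\qquad\tfrac12\Delta(a)\le\Delta_\mu(a)\le2\Delta(a),\qquad g\ge\kappa/2\ge1/L.$$

By the first bound in (5), $\|\mu-\theta\|^2=O(\rho^3L^{3/4}/\kappa^2)$, which is at most $L$. Together with (6), this implies that the test is passed. Hence the event that $\mathcal G$ or (6) fails contains every fallback, and its probability is at most
$$8\rho\exp(-L^{1/4})+1/T\le\frac1{\rho4^\rho}\le\frac14. \tag{7}$$
Outside this event, BSM uses $O(\rho)$ batches, polynomial-time arithmetic and minimum cuts, and one call to Theorem 5.4. This gives the running time.

**Regret on attractive instances.** On $\mathcal G$, four times an optimal plan for $\theta$ is feasible for $\mu$, so $C^\star_\mu\le8C^\star_\theta$. Under $\theta$, the computed plan therefore costs at most
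$$2\cdot48\,\frac\rho k\,C^\star_\mu\le768\,\frac\rho k\,C^\star_\theta.$$
Exploration on $\mathcal G$ thus contributes $O((\rho/k)C^\star_\theta L+\rho^2)$ to the regret. The other contributions are:

- $O(\rho^2\sqrt L)$ from the initialization;
- $O(\rho^3L^3)\,\mathbb P(\mathcal G^c)=O(1)$ from exploration outside $\mathcal G$;
- at most $2\rho$ from a wrong commitment;
- $O(1+L/\Delta_{\min})$ from the fallback, by (4) and (7).

Since $C^\star_\theta\ge1/\Delta_{\min}\ge1/(2\rho)$, each of these is $O(C^\star_\theta L)$. This proves part 2. $\square$
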